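# On the Cost of Whitening Scalar Gaussian Quantization Error without Shared Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtractive dither makes the quantization error independent of the source, whereas a deterministic quantizer can make it uncorrelated with the source. We study the constraints in between, for scalar quantization of a standard Gaussian source under mean squared error (MSE). A quantizer has *order* $k$ if its error is orthogonal to all polynomials in the source of degree at most $k$. Equivalently, jointly Gaussian inputs with correlation $\rho$ always give errors with correlation at most $|\rho|^{k+1}$ in magnitude.

Let the MSE $D$ tend to zero with $3kD/\pi^2\to\theta$. We prove that an entropy coded quantizer without shared randomness can match the rate of the dithered quantizer if and only if $\theta\le1$. For large $\theta$ the loss is $\frac12-\theta^{-1}\log_2e+O(\theta^{-3/2})$ bits. For monotone quantizers it is exactly $\frac12\log_2\max(1,2\theta)$. On a uniform codebook of step $\Delta\to0$, the optimal MSE climbs from $\Delta^2/12$ to $\Delta^2/6$ along an explicit staircase. With $M\to\infty$ levels at fixed rate, order $k$ is asymptotically free if and only if $k=o(M^2)$.

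**Index Terms:** Source coding, dithered quantization, white quantization error, Hermite expansion, extremal bandlimited functions.

## I. Introduction

A subtractively dithered uniform quantizer has an error that is independent of its input [2], [3]. The errors are therefore white even when the source has memory. The encoder and the decoder must, however, share the dither.

Akyol and Rose [1] considered the weaker requirement that the error be uncorrelated with the source. They met it with a rescaled deterministic quantizer and with a companded dithered one. On a bivariate Gaussian source, their experiments showed the errors of the dithered design to be much less correlated with each other. They also conjectured that the best quantizer with uncorrelated error is randomized in finite dimensions.

Their experiment suggests a question. How white can the error be made without shared dither, and at what point does the dither become necessary? For Gaussian inputs, the error correlation is a power series in the source correlation $\rho$. The constraint of [1] removes the linear term, and dither removes every term. We ask what it costs to remove the terms through $\rho^k$.

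At high resolution the answer has a sharp threshold. At MSE $D$, a deterministic entropy coded quantizer can remove about $\pi^2/(3D)$ terms at no cost in rate. Removing a larger multiple of $1/D$ has a strictly positive cost, even if the encoder randomizes privately. A monotone quantizer can remove only half as many terms for free. We also find the optimal MSE on a uniform codebook, away from its jump points, and the threshold scale at fixed rate. For unrestricted codebooks above the threshold we give bounds on the loss rather than its exact value.

Earlier work treats the two ends of this range. The error spectrum of a given uniform quantizer is classical [4], [5], and Viswanathan and Zamir [6] proved that the errors of fine quantizers decorrelate for a fixed smooth joint density. Derpich, Østergaard and Goodwin [7] found the Gaussian rate-distortion function for uncorrelated error, which is the case $k=1$.

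The case $k=\infty$ is conditional unbiasedness. Without shared randomness it is obtained by nonsubtractive dither [8], and Ben Basat et al. [9] optimize such quantizers under an entropy constraint. With shared randomness, Jiang, Gao and Cai [10] solve the one-bit problem, and Feng et al. [11] give an unbiased companded design for high rates. We know of no earlier result on the optimal performance at intermediate orders.

The paper is organized as follows. Section II defines the order of a quantizer and collects the tools. Section III treats uniform codebooks, and Section IV relates monotone quantizers to quadrature. Section V proves the general converse and the results for variable and fixed rate. Section VI gives numerical values, and Section VII discusses what remains open.

## II. Review of Error Whiteness

### A. Notation and Preliminaries

The source $X$ is standard Gaussian with density $\phi$, and $\|f\|^2=\mathbb E|f(X)|^2$. The orthonormal Hermite polynomials are $h_j$, so that $h_j'=\sqrt j\,h_{j-1}$. We write $\mathcal P_k$ for the polynomials of degree at most $k$ and $P_k$ for the orthogonal projection onto them. Logarithms are base 2.

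A *quantizer* is a square integrable random variable $\hat X$, jointly distributed with $X$, with values in a fixed countable codebook. Its error is $N=\hat X-X$. This allows private randomization at the encoder but excludes subtractive dither. The quantizer is *deterministic* if $\hat X=Q(X)$, and *monotone* if in addition $Q$ is nondecreasing. All our upper bounds are achieved by deterministic quantizers.

A quantizer has *order* $k\ge1$ if
$$\mathbb E[NX^j]=0,\qquad 0\le j\le k .$$
Apply it separately to two jointly Gaussian standard samples with correlation $\rho$, using independent randomization if any. Mehler's formula gives
$$\mathbb E[N_1N_2]=\sum_{j\ge0}a_j^2\rho^j,\qquad a_j=\mathbb E[Nh_j(X)],\qquad \sum_ja_j^2\le \mathbb EN^2 .$$
Hence order $k$ holds if and only if $|\mathbb E[N_1N_2]|\le|\rho|^{k+1}\mathbb EN^2$ for all $\rho$.

### B. Dithered Quantization

The subtractively dithered quantizer of step $\sqrt{12D}$ has MSE $D$ and satisfies the constraints of every order. By [3], its rate is $R_*(D)+o(1)$ as $D\to0$, where
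$$R_*(D)=\frac12\log\frac{2\pi e}{12D}.$$
This is also the high resolution optimum of unconstrained entropy coded scalar quantization [12]. With $M$ levels at fixed rate, the unconstrained optimal MSE is asymptotic to $c_*/M^2$ [13], where
$$c_*=\frac1{12}\Big(\int\phi^{1/3}\Big)^3=\frac{\sqrt3\,\pi}2 .$$

**Note:** At order one and fixed rate, shared randomness does not help a scalar quantizer. If $\mathbb E[NX]=0$ and $\mathbb EN^2=D$, then $\hat X/(1+D)$ has MSE $D/(1+D)$. Conditioning on the shared randomness shows that this is at least the Lloyd–Max value $D^*$. Thus $D\ge D^*/(1-D^*)$, which the rescaled quantizer of [1] attains. In this setting, the advantage of randomization conjectured in [1] can appear only at higher orders.

### C. Auxiliary Results

The first lemma says that degree $k$ corresponds to angular frequency $\sqrt k$.

**Lemma 1.** *For each $\delta>0$ there is $c>0$ such that the following hold.*

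*(a) If $k\le(1-\delta)\omega^2$, then $\|P_ke^{i\omega x}\|\le e^{-c\omega^2}$.*

*(b) If $k\ge(1+\delta)\Omega^2$ and $|\omega|\le\Omega$, then $\|e^{i\omega x}-P_{k-1}e^{i\omega x}\|\le e^{-c\Omega^2}$.*

*(c) If a quantizer has order $k\ge(1+\delta)\Omega^2$, and $f'$ is integrable and bandlimited to $[-\Omega,\Omega]$, then*
$$|\mathbb E[Nf(X)]|\le\Omega e^{-c\Omega^2}\sqrt{\mathbb EN^2}\int|f'| .$$

*Proof.* We have $e^{i\omega x}=e^{-\omega^2/2}\sum_j(i\omega)^jh_j(x)/\sqrt{j!}$. The squared moduli of the coefficients form a Poisson distribution of mean $\omega^2$, so (a) and (b) are Chernoff bounds. For (c), the relation $h_j'=\sqrt jh_{j-1}$ gives $\|f-P_kf\|\le\|f'-P_{k-1}f'\|$. Write $f'$ as a Fourier integral, and apply (b) and Cauchy–Schwarz. ∎

The second lemma removes private randomness by the purification argument of Dvoretzky, Wald and Wolfowitz [14].

**Lemma 2.** *Let $\mathcal C$ be a locally finite codebook with bounded gaps. Let $\mu$ take values in its convex hull, with $\|\mu\|<\infty$ and $\mu(x)-x\perp\mathcal P_k$. Let $\mu_-\le\mu\le\mu_+$ be the nearest codepoints on either side. Then some deterministic quantizer of order $k$ with values in $\mathcal C$ has MSE*
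$$\|\mu-x\|^2+\mathbb E[(\mu-\mu_-)(\mu_+-\mu)(X)].\tag{1}$$

*Proof.* Rounding $\mu(X)$ at random to $\mu_\pm(X)$, without bias, gives order $k$ and MSE (1). For consecutive codepoints $a<b$, let $E=\{a\le\mu<b\}$ and $\lambda=(\mu-a)/(b-a)$. By Lyapunov's convexity theorem there is $B\subset E$ with $\int_Bx^j\phi=\int_E\lambda x^j\phi$ for $0\le j\le k$. Set $Q=b$ on $B$ and $Q=a$ on $E\setminus B$. This preserves each $\mathbb E[\hat XX^j]$ with $j\le k$. It also preserves the MSE, because $(b-x)^2-(a-x)^2$ is affine. ∎

Our converse uses the Beurling–Selberg extremal functions in the form given by Vaaler [15]. Put
$$F(x)=\frac{\sin^2\pi x}{\pi^2x^2},\qquad S(x)=\frac{\sin^2\pi x}{\pi^2}\Big(\sum_{j\ne0}\frac{\operatorname{sgn}j}{(x-j)^2}+\frac2x\Big).$$
By [15, Lemma 5 and Theorem 6], the odd function $S$ satisfies
$$|S|\le1,\qquad|S-\operatorname{sgn}|\le F,\tag{2}$$
and $S'$ is integrable. The transform $\frac12\int S'(x)e^{-2\pi i\xi x}dx$ equals $\pi\xi(1-|\xi|)\cot\pi\xi+|\xi|$ for $0<|\xi|<1$ and vanishes for $|\xi|\ge1$. Thus $S'$, like $F$, is bandlimited to $[-2\pi,2\pi]$.

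As $x\to\infty$,
$$1-S(x)=\frac{\sin^2\pi x}{\pi^2}\Big(\frac1{x^2}+2\sum_{j\ge1}\frac1{(x+j)^2}-\frac2x\Big)=O(x^{-3}).$$
The transform above is $1-\pi^2\xi^2/3+O(|\xi|^3)$ near zero. Integration by parts therefore gives the absolutely convergent integral
$$\int x\,(S(x)-\operatorname{sgn}x)\,dx=-\frac16.\tag{3}$$

## III. Constrained Quantizer with a Uniform Codebook

We first fix the codebook to be $\Delta\mathbb Z$. For an integer $n\ge1$, consider the rounding rule
$$q_n(u)=\lfloor(n+1)u\rfloor-\lfloor nu\rfloor=\lfloor u+\{nu\}\rfloor ,$$
where $\{\cdot\}$ is the fractional part. For $n=1$ this rounds to the nearest integer. In general it is stochastic rounding with the random number replaced by $\{nu\}$, much as in pulse-width modulation.

Its error $s_n(u)=q_n(u)-u=\{nu\}-\{(n+1)u\}$ has period one and no harmonics of index below $n$. The two sawtooth waves have covariance $1/(12n(n+1))$ by Parseval's identity, so
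$$d_n:=\int_0^1s_n^2=\frac16\Big(1-\frac1{n(n+1)}\Big).$$
The next lemma supplies the Lagrange multiplier that proves this rule optimal.

**Lemma 3.** *There is a real trigonometric polynomial $g$, of period one and degree at most $n-1$, such that $q_n(u)$ is an integer nearest to $u+g(u)$ for almost every $u$.*

*Proof.* By periodicity we may take $0<u<1$, where $q_n(u)\in\{0,1\}$. Let
$$\Pi(z)=\frac{\sin\pi nz\,\sin\pi(n+1)z}{\sin^2\pi z}.$$
This is a constant multiple of $\prod_t\sin\pi(z-t)$, where $t$ runs over the $2n-1$ distinct points $j/n$ and $j/(n+1)$ in $(0,1)$. Hence
$$g(u)=\pi\sum_t\frac{(t-\frac12)\,\Pi(u)}{\Pi'(t)\sin\pi(t-u)}$$
has period one and degree at most $n-1$.

For $u$ different from these points, integrate $(z-\frac12)/(\Pi(z)\sin\pi(z-u))$ around the strip $0\le\operatorname{Re}z\le1$. The denominator has period one and grows exponentially with $|\operatorname{Im}z|$. The residue theorem gives
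$$u-\frac12+g(u)=\frac{\Pi(u)}2\int_{\mathbb R}\frac{dy}{\Pi(iy)\sin\pi(iy-u)}=-\frac12\int_{\mathbb R}\frac{\Pi(u)}{\Pi(iy)}\cdot\frac{\sin\pi u\cosh\pi y}{\sinh^2\pi y+\sin^2\pi u}\,dy .$$
The last factor is a probability density in $y$, and $|\Pi(u)|\le n(n+1)\le\Pi(iy)$. Moreover, $\Pi(u)$ has the sign of $(-1)^{q_n(u)}$. Thus $u+g(u)$ lies in $[0,\frac12]$ when $q_n(u)=0$, and in $[\frac12,1]$ when $q_n(u)=1$. ∎

**Theorem 1.** *Let $D_k^\Delta$ be the infimum of the MSE over quantizers of order $k$ with values in $\Delta\mathbb Z$. Suppose $\Delta\to0$ and $\Delta\sqrt k/2\pi\to\tau$. For each integer $n\ge1$,*
$$\limsup\frac{D_k^\Delta}{\Delta^2}\le d_n\ \text{ if }\tau<n,\qquad\liminf\frac{D_k^\Delta}{\Delta^2}\ge d_n\ \text{ if }\tau>n-1 .$$
*In particular, $D_k^\Delta/\Delta^2\to d_{\lceil\tau\rceil}$ for every finite noninteger $\tau$.*

*Proof.* We use throughout that $\{X/\Delta\}$ tends to the uniform distribution in total variation.

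Let $\tau<n$, and put $r=P_k[\Delta s_n(x/\Delta)]$. The Fourier series of $s_n(x/\Delta)$ has bounded coefficients and contains only the frequencies $2\pi j/\Delta$ with $|j|\ge n$. Summing Lemma 1(a) over them gives $\|r\|=o(\Delta)$. Apply Lemma 2 to $\mu(x)=\Delta q_n(x/\Delta)-r(x)$. The first term of (1) is at most $\Delta^2(d_n+o(1))$. The second is at most $\Delta\,\mathbb E|r(X)|=o(\Delta^2)$, because $\mu$ is within $|r|$ of a codepoint.

Now let $\tau>n-1$. By Lemma 3, every integer $z$ satisfies $(z-u-g)^2\ge(s_n-g)^2$, that is,
$$(z-u)^2\ge s_n(u)^2-2g(u)s_n(u)+2g(u)(z-u).$$
Put $u=X/\Delta$ and $z=\hat X/\Delta$, and take expectations. The harmonics of $g$ and $s_n$ are disjoint, so $\int_0^1gs_n=0$. By Lemma 1(b), or by $\mathbb EN=0$ if $n=1$, we have $\mathbb E[g(X/\Delta)N]=o(\sqrt{\mathbb EN^2})$. Hence $\liminf\mathbb EN^2/\Delta^2\ge d_n$. ∎

## IV. Constrained Monotone Quantizer

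For $n\ge2$ the cells of $q_n$ are not intervals. We now consider monotone quantizers, which form the usual design class.

Let $Q$ be monotone, and let $\nu$ be the positive measure $\phi\,dQ$. For a polynomial $f$, integration by parts gives
$$\mathbb E[N\,(Xf(X)-f'(X))]=\int f\,d\nu-\mathbb Ef(X).$$
The map $f\mapsto xf-f'$ sends $\mathcal P_{k-1}$ onto the zero-mean members of $\mathcal P_k$. So $Q$ has order $k$ if and only if $\mathbb EN=0$ and
$$\int f\,d\nu=\mathbb Ef(X)\quad\text{for all }f\in\mathcal P_{k-1}.\tag{4}$$

The thresholds are thus the nodes of a quadrature rule. A rule with $n$ nodes is exact to degree at most $2n-1$, and only the Gauss rule attains this [16]. Therefore a monotone quantizer with $M$ levels has order at most $2M-2$. The unique extremal quantizer $Q_n$, where $n=M-1$, has mean zero and jumps by $1/(\phi(t)h_n'(t)^2)$ at each zero $t$ of $h_n$.

Gauss quadrature also appears in moment-preserving quantization [17], where the nodes are the reconstruction points. The order $1/n$ of the MSE below corresponds to the known quadrature error rate [18]. We need the constant and the entropy as well.

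**Lemma 4.** *Let $n\to\infty$ through even values, and put $\Delta=\pi/\sqrt n$. Then $\sup|Q_n|=O(n^{3/2})$, and $|Q_n(x)-x|=O(\Delta)$ for $|x|\le n^{1/10}$. The MSE of $Q_n$ is $(1+o(1))\Delta^2/12$, and its entropy is $\frac12\log(2\pi e/\Delta^2)+o(1)$.*

*Proof.* The function $y=h_n\sqrt\phi$ solves $y''+\lambda y=0$ with $\lambda=n+\frac12-x^2/4$. Put $Y=y'^2+\lambda y^2$, so that the jump at $t$ is $1/Y(t)$. The zeros satisfy $t^2\le4(n-1)$, by Gershgorin's theorem for the Jacobi matrix, so $\lambda(t)\ge\frac32$. Since $Y'=\lambda'y^2$ and $(Y/\lambda)'=-\lambda'y'^2/\lambda^2$,
$$\frac1{Y(0)}\le\frac1{Y(t)}\le\frac{\lambda(0)}{\lambda(t)Y(0)},\qquad Y(0)=\frac{n+\frac12}{\sqrt{2\pi}}\binom n{n/2}2^{-n}=\frac{1+O(1/n)}\Delta .$$
Every jump is therefore $O(\sqrt n)$, which bounds $\sup|Q_n|$.

On $|x|\le2n^{1/10}$ we have $\lambda=n(1+O(n^{-4/5}))$. There the jumps equal $\Delta(1+O(n^{-4/5}))$, and by Sturm comparison so do the cell lengths. By symmetry, the central cell has midpoint and reconstruction point zero. Summing outward, each reconstruction point in this range is within $O(n^{-7/10})=o(\Delta)$ of the midpoint of its cell. On each of these cells $\phi$ is constant up to a factor $1+o(1)$, which gives the stated MSE and entropy. The other cells, at most $n$ in number, have total probability at most $e^{-n^{1/5}/2}$ and contribute negligibly to both. ∎

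## V. Asymptotic Analysis

### A. A Converse for Arbitrary Codebooks

Consider a sequence of quantizers of order $k\ge1$ and MSE at most $D$, with
$$D\to0,\qquad 3kD/\pi^2\to\theta\in[0,\infty].\tag{5}$$
Their encoders may be random and their cells arbitrary, so we pass to a rearrangement.

Let $Q^*$ be nondecreasing with $Q^*(X)$ distributed as $\hat X$, and put $\varepsilon(x)=Q^*(x)-x$. In this subsection, *cells* are the maximal open intervals on which $Q^*$ is constant. They cover almost all of the line. Let $p(x)$ be the probability of the cell containing $x$, and define the normalized cell size
$$V=\frac{p(X)}{\phi(X)\sqrt{12D}} .$$
If $M\le\infty$ is the number of levels used, then
$$H(\hat X)-R_*(D)=-\mathbb E\log V,\qquad M\sqrt{12D}=\mathbb E\frac1{\phi(X)V}.\tag{6}$$

**Lemma 5.** *Along a subsequence, $(X,V)$ converges in distribution to a pair $(X,W)$ with $\mathbb EW^2\le1$, and*
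$$\liminf\,[H(\hat X)-R_*(D)]\ge-\mathbb E\log W,\qquad\liminf M\sqrt{12D}\ge\mathbb E\frac1{\phi(X)W}.\tag{7}$$
*For every finite $t$ with $0<t\le\theta$,*
$$\mathbb EW^2+\frac1{5t}\,\mathbb E\Big(1-\frac1{W\sqrt t}\Big)_+\le1,\tag{8}$$
$$\mathbb EW^2\le\frac12+\frac1t.\tag{9}$$

*Proof.* **Step 1: rearrangement and compactness.** The rearrangement inequality gives
$$\mathbb E[f(X)\varepsilon(X)]\ge\mathbb E[f(X)N]\quad\text{for nondecreasing }f\text{ with }\|f\|<\infty.\tag{10}$$
Since $\mathbb E[XN]=0$,
$$D\ge\mathbb EN^2=\mathbb E\hat X^2-1=\|\varepsilon\|^2+2\,\mathbb E[X\varepsilon(X)].\tag{11}$$
The last term is nonnegative by (10), so $\|\varepsilon\|^2\le D$. As $Q^*$ is monotone, $\varepsilon\to0$ uniformly on compact sets. The lengths of the cells meeting a compact set therefore tend to zero uniformly.

A cell of probability $p$ contributes at least $p^3/12$ to $\|\varepsilon\|^2$, because $\phi\le1$. Hence $\mathbb E(\phi(X)V)^2\le1$. It follows that $V$ is tight and $\log^+V$ is uniformly integrable. We pass to a convergent subsequence, and (7) follows from (6) and Fatou's lemma.

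Fix a smooth compactly supported $w$ with $0\le w\le1$. Let the cells $I_i$ meeting its support have midpoints $m_i$ and lengths $\ell_i$, and put
$$\Sigma_w=\frac1{12}\sum_iw(m_i)\phi(m_i)\ell_i^3 .$$
Since $\int_{I_i}\varepsilon^2\ge\ell_i^3/12$, we have $\sum_i\ell_i^3=O(D)$. Also $\Sigma_w/D=\mathbb E[w(X)V^2]+o(1)$. Thus
$$\|\varepsilon\|^2\ge\Sigma_w-o(D),\qquad\liminf\Sigma_w/D\ge\mathbb E[w(X)W^2].\tag{12}$$
Letting $w\uparrow1$ gives $1\ge\liminf\|\varepsilon\|^2/D\ge\mathbb EW^2$.

It remains to bound the last term of (11) from below in two ways. By continuity in $t$ we may assume $t<\theta$. Put $T=\sqrt{12D/t}$ and $\Omega=2\pi/T$. Then $k/\Omega^2\to\theta/t>1$, so Lemma 1(c) applies.

**Step 2: proof of (8).** We show that every cell longer than $T$ incurs a penalty. Fix $A$. Let $(a_i,b_i)$ now denote the finitely many cells that meet $[-A,A]$ and have length $\ell_i>T$. Let $K=\sum_iK_i$, where $K_i$ is Selberg's minorant
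$$K_i(x)=\frac12\Big[S\Big(\frac{x-a_i}T\Big)+S\Big(\frac{b_i-x}T\Big)-F\Big(\frac{x-a_i}T\Big)-F\Big(\frac{x-b_i}T\Big)\Big].$$
By (2), and by continuity at the endpoints,
$$1_{(a_i,b_i)}(x)-F\Big(\frac{x-a_i}T\Big)-F\Big(\frac{x-b_i}T\Big)\le K_i(x)\le1_{(a_i,b_i)}(x).\tag{13}$$
Since $S-\operatorname{sgn}$ is odd and $\int F=1$, we have $\int K_i=\ell_i-T$.

The sum of $F$ over a 1-separated set is at most $1+2\sum_{j\ge0}\pi^{-2}(j+\frac12)^{-2}=2$. The $a_i$ are $T$-separated, and so are the $b_i$. Hence $-4\le K\le1$. Bernstein's inequality, applied to $K+\frac32$, gives $|K''|\le\frac52\Omega^2=:1/\beta$.

The function $x-\beta K'(x)$ is therefore nondecreasing, and (10) yields
$$\mathbb E[X\varepsilon]\ge\beta\,\mathbb E[K'\varepsilon]-\beta\,\mathbb E[K'N].$$
By (13), $\int|K|=O(1)$. The $L^1$ Bernstein inequality then gives $\int|K''|=O(\Omega^2)$, so $\mathbb E[K'N]=o(1)$ by Lemma 1(c).

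The measure $dQ^*$ gives no mass to the cells, and $K\le0$ outside them. Integration by parts gives
$$\mathbb E[K'\varepsilon]=\mathbb EK(X)-\int K\phi\,dQ^*+\mathbb E[XK\varepsilon]\ge\mathbb EK(X)-4\sqrt D .$$
The boundary terms vanish because $Q^*$ is monotone and $\|Q^*\|<\infty$.

By (13), $\int K_i\phi=\phi(a_i)(\ell_i-T)+o(\ell_i)$ uniformly in $i$. On $|X|\le A$, the cell containing $X$ has length $(1+o(1))\,TV\sqrt t$. Therefore
$$\mathbb EK(X)\to\mathbb E\Big[\Big(1-\frac1{W\sqrt t}\Big)_+;\,|X|\le A\Big].$$
Insert these estimates in (11), note that $2\beta/D=12/(5\pi^2t)\ge1/(5t)$, and let $A\to\infty$. This proves (8).

**Step 3: proof of (9).** Return to $w$ and the cells $I_i$ of Step 1. Put $G(x)=\int_x^\infty\varepsilon\phi$ and $\Psi(x)=\int_{-\infty}^xw$. The function $x-\Psi(x)$ is nondecreasing. Also
$$|\mathbb E[\Psi N]|\le\sqrt D\,\|\Psi-P_k\Psi\|\le\sqrt D\,\|\Psi''\|/k=o(D).$$
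So (10) and Fubini's theorem give $\mathbb E[X\varepsilon]\ge\int wG-o(D)$.

On $I_i$ we have $G'=-\varepsilon\phi=o(1)$ and $G''=\phi(1+x\varepsilon)=\phi(m_i)+o(1)$, uniformly in $i$. Expand $G$ about $m_i$. The linear term contributes $o(\ell_i^3)$ to $\int_{I_i}wG$, because $w$ is Lipschitz. Hence
$$\mathbb E[X\varepsilon]\ge\sum_iG(m_i)\int_{I_i}w+\frac12\Sigma_w-o(D).\tag{14}$$

To bound $G(m)$ at a midpoint $m$, let $q=Q^*(m)$ and $f(x)=\frac12[1+S((x-m)/T)]$. Since $0\le f\le1$,
$$\mathbb E[f(X)(\hat X-q)]\le\mathbb E(\hat X-q)_+=G(m)+\mathbb E[(X-q)1_{X>m}].$$
With $r=f-1_{(m,\infty)}$, this reads
$$G(m)\ge\mathbb E[f(X)N]+\mathbb E[r(X)(X-m)]-\varepsilon(m)\,\mathbb Er(X).$$
The first term is $o(D)$ by Lemma 1(c). The second is $-T^2(\phi(m)+o(1))/12$ by (3). The third is $o(T^2)$, since $\varepsilon(m)\to0$ and the oddness of $r$ about $m$ gives $\mathbb Er(X)=O(T^2)$. All three estimates are uniform over the midpoints.

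Now (14) gives $2\,\mathbb E[X\varepsilon]\ge\Sigma_w-T^2/6-o(D)$. Together with (11) and (12), this gives $1\ge2\,\mathbb E[w(X)W^2]-2/t$. Letting $w\uparrow1$ proves (9). ∎

### B. Variable Rate

Let $R_k(D)$ be the infimum of $H(\hat X)$ over quantizers of order $k$ and MSE at most $D$. We can now state the main result.

**Theorem 2.** *Assume (5), and let $L$ be any limit point of $R_k(D)-R_*(D)$.*

*(a) If $\theta\le1$, then $L=0$.*

*(b) If $1<\theta<\infty$, let $u_\theta\in(1,\sqrt\theta)$ solve $u^2+\frac15(1-1/u)=\theta$. Then*
$$0<\frac12\log\max\Big\{\frac\theta{u_\theta^2},\frac{2\theta}{\theta+2}\Big\}\le L\le\frac12\log\min_{n\ge1}\max\Big\{12d_n,\frac\theta{n^2}\Big\}.$$
*In particular, $L=\Theta(\theta-1)$ as $\theta\downarrow1$, and $L=\frac12-\theta^{-1}\log e+O(\theta^{-3/2})$ as $\theta\to\infty$.*

*(c) If $\theta=\infty$, then $L=\frac12$.*

*Proof.* For the upper bounds, take $c>\max\{12d_n,\theta/n^2\}$ and $\Delta^2=12D/c$. Then $\tau^2=\theta/c<n^2$. Theorem 1 gives a quantizer of order $k$ on $\Delta\mathbb Z$ whose MSE is eventually below $D$. An integer random variable of variance $v$ has entropy at most $\frac12\log2\pi e(v+\frac1{12})$, by the Gaussian maximum entropy bound. The rate is therefore at most $R_*(D)+\frac12\log c+o(1)$. The choice $n=1$ gives $L\le0$ in (a). For (c), apply Lemma 2 with $\mu(x)=x$. The MSE is then asymptotic to $\Delta^2/6$ for every $k$, so any $c>2$ is admissible.

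For the lower bounds, apply Lemma 5 to nearly optimal quantizers. Jensen's inequality gives $L\ge-\frac12\log\mathbb EW^2$. This is nonnegative, which proves (a). With (9), it proves (c) and the bound involving $2\theta/(\theta+2)$.

Next put $\gamma(u)=u^2+\frac15(1-1/u)_+$. Inequality (8) with $t=\theta$ says that $\mathbb E\gamma(W\sqrt\theta)\le\theta=\gamma(u_\theta)$. The function $s\mapsto\gamma(e^s)$ is increasing and convex. Hence $\mathbb E\log(W\sqrt\theta)\le\log u_\theta$, and (7) gives $L\ge\frac12\log(\theta/u_\theta^2)$.

As $\theta\downarrow1$, we have $\theta/u_\theta^2-1\sim(\theta-1)/11$, while $n=1$ gives $L\le\frac12\log\theta$. As $\theta\to\infty$, take $n=\lceil\sqrt{\theta/2}\rceil+1$. Then $\theta/n^2\le12d_n=2-4/\theta+O(\theta^{-3/2})$, which matches the lower bound. ∎

For monotone quantizers the loss can be found for every $\theta$.

**Theorem 3.** *Let $R_k^{\rm mon}(D)$ be defined as $R_k(D)$, but over monotone quantizers. Under (5),*
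$$R_k^{\rm mon}(D)-R_*(D)\to\frac12\log\max\{1,2\theta\}.$$

*Proof.* For finite $\theta$, take $c>\max\{1,2\theta\}$ and an even $n\sim c\pi^2/(12D)$. Eventually $2n\ge k$, so $Q_n$ has order $k$. By Lemma 4, its MSE is eventually below $D$ and its entropy is $R_*(D)+\frac12\log c+o(1)$.

For the converse, Theorem 2 shows that the loss is nonnegative, so we may assume $\theta>0$. We use the classical separation argument for quadrature nodes [16]. Put $n=\lfloor(k+1)/2\rfloor$, which tends to infinity. Let $\alpha(x)$ be a continuous argument of $h_n'(x)+i\sqrt n\,h_n(x)$. The Hermite equation gives $\alpha'=\sqrt n-\frac x2\sin2\alpha$. So, uniformly for $a$ in a compact set, there is $b=a+(1+o(1))\pi/\sqrt n$ with $\alpha(b)=\alpha(a)+\pi$.

The nonzero polynomial $\sqrt n\,h_n\cos\alpha(a)-h_n'\sin\alpha(a)$ vanishes at $a$ and $b$ and is orthogonal to $\mathcal P_{n-2}$. Write it as $(x-a)(x-b)f(x)$ with $f\in\mathcal P_{n-2}$. By (4),
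$$\int(x-a)(x-b)f^2\,d\nu=0 .$$
If $[a,b]$ lay inside a cell, this would force $\int f^2d\nu=0$. But (4) gives $\int f^2d\nu=\|f\|^2>0$.

Thus the cells meeting a compact set have length at most $(1+o(1))\pi\sqrt{2/k}$. It follows that $W\le(2\theta)^{-1/2}$, and (7) completes the proof. ∎

### C. Fixed Rate

Let $D_k(M)$ be the infimum of the MSE over quantizers of order $k$ with at most $M$ levels. We use Freud's inequality [19]: there is an absolute constant $C$ such that $\mathbb E|f'(X)|\le C\sqrt k\,\mathbb E|f(X)|$ for all $f\in\mathcal P_k$.

**Theorem 4.** *Let $M\to\infty$ and $k/M^2\to\kappa\in[0,\infty]$.*

*(a) If $\kappa=0$, then $M^2D_k(M)\to c_*$.*

*(b) If $\kappa>0$, then $\liminf M^2D_k(M)>c_*$.*

*(c) If $\kappa=\infty$ and $\log k=o(M)$, then $M^2D_k(M)\to2c_*$.*

*Proof.* We begin with the lower bounds. Take quantizers with MSE $D$ such that $M^2D\to c<\infty$, and pass to a subsequence on which (5) and Lemma 5 hold. By Hölder's inequality and (7),
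$$12c_*=\big(\mathbb E\phi(X)^{-2/3}\big)^3\le\Big(\mathbb E\frac1{\phi(X)W}\Big)^2\,\mathbb EW^2\le12c\,\mathbb EW^2 .$$
Hence $c\ge c_*$, and $\theta=3\kappa c/\pi^2$. If $c=c_*$, then $\mathbb EW^2=1$, and equality in Hölder's inequality makes $W$ proportional to $\phi(X)^{-1/3}$. This variable is unbounded, which contradicts (8) when $\kappa>0$. If $\kappa=\infty$, then (9) gives $c\ge2c_*$.

For the upper bounds, let $n$ be the least even integer at least $\max\{k,M^{10}\}$. We use $Q_n$ as a bounded substitute for the identity map. It has order $k$, and $Q_n(x)=x+O(M^{-5})$ for $|x|\le M$.

Fix an integer $A\ge2$. Divide $[-A,A]$ into $M'=\lfloor(1-4e^{-A})M\rfloor$ intervals with equal values of $\int\phi^{1/3}$. The codebook consists of:

- the centroids of these intervals;
- for each integer $A\le j<\sqrt M$, the endpoints of a division of $[j,j+1]$ into $\lceil Me^{-j}\rceil$ equal parts, and their negatives;
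- the points $\pm B$, where $B=\sup|Q_n|+2$.

For large $M$ it has at most $M$ points.

In case (c), apply Lemma 2 with $\mu=Q_n$. In case (a), let $\sigma$ be the error of the centroid quantizer on $[-A,A]$, and zero elsewhere. The function $\int_x^\infty\sigma\phi$ vanishes at all interval endpoints and outside $[-A,A]$. It is therefore bounded in modulus by $C_AM^{-2}\phi(x)$. Integration by parts and Freud's inequality give
$$|\mathbb E[\sigma f]|\le C_AC\sqrt k\,M^{-2}\,\mathbb E|f|,\qquad f\in\mathcal P_k .$$
By the Hahn–Banach theorem there is $r$ with $\sup|r|=o(1/M)$ and $\sigma-r\perp\mathcal P_k$. Apply Lemma 2 with $\mu=Q_n+\sigma-r$.

We evaluate (1) on three ranges.

1. Let $|x|\le A$. In case (a), $\mu$ is within $o(1/M)$ of the centroid, and the contribution is at most $(c_*+o(1))/M'^2$. In case (c), each gap of length $\ell$ gives mean error $\ell^2/6$ in place of $\ell^2/12$, so the bound doubles.
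2. Let $A<|x|\le\sqrt M-1$. Here $\mu=x+o(1/M)$. The gap containing $\mu$ is at most $e^{|x|+1}/M$, except on a set of vanishing probability near $\pm A$, where it is $O(1/M)$. The contribution is at most $M^{-2}\big(\mathbb E[e^{2|X|+2};|X|>A]+o(1)\big)$.
3. The remaining range contributes $O(B^2e^{-M/4})=o(M^{-2})$, since $\log B=o(M)$ by Lemma 4.

Let $M\to\infty$ and then $A\to\infty$. ∎

## VI. Numerical Examples

The three-level quantizer $Q_2$ has thresholds $\pm1$ and reconstruction points $0,\pm\sqrt{\pi e/2}$. It has order four, so its error correlation is at most $|\rho|^5$ in magnitude.

On a fine uniform codebook, the successive optimal values of MSE$/\Delta^2$ are $\frac1{12},\frac5{36},\frac{11}{72},\frac{19}{120},\dots$. The first jump already covers two thirds of the distance from nearest rounding to stochastic rounding.

The table evaluates Theorems 2 and 3. Entries are limiting rate losses relative to dithered quantization, in bits.

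| $\theta$ | $1/2$ | $1$ | $2$ | $20/3$ | $33/2$ | $\infty$ |
|---|---|---|---|---|---|---|
| All quantizers, lower bound | 0 | 0 | 0.02 | 0.31 | 0.41 | 0.5 |
| All quantizers, upper bound | 0 | 0 | 0.37 | 0.37 | 0.44 | 0.5 |
| Monotone quantizers | 0 | 0.5 | 1 | 1.87 | 2.52 | $\infty$ |

## VII. Discussion

For a scalar Gaussian source at high resolution, we have located the degree of whiteness at which subtractive dither starts to save rate. Up to order about $\pi^2/(3D)$, a deterministic entropy coded quantizer does as well as the dithered one. Beyond that order, every quantizer without shared randomness loses rate. The usual restriction to monotone quantizers is costly under these constraints: it halves the threshold and makes the loss unbounded.

We have not determined the exact loss for unrestricted codebooks when $1<\theta<\infty$, nor the behavior at the jump points in Theorem 1. The quantizers obtained from Lemma 2 rest on an existence theorem, although $q_n$ and $Q_n$ are explicit. Finally, the proofs use the correspondence between Gaussian polynomial degree and frequency in Lemma 1, so other sources and vector quantizers will need further arguments.

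## References

[1] E. Akyol and K. Rose, "On constrained randomized quantization," arXiv:1206.2974, 2012; *IEEE Trans. Signal Process.*, vol. 61, no. 13, 2013.

[2] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, vol. 12, 1964.

[3] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[4] W. R. Bennett, "Spectra of quantized signals," *Bell Syst. Tech. J.*, vol. 27, 1948.

[5] B. Widrow, I. Kollár, and M.-C. Liu, "Statistical theory of quantization," *IEEE Trans. Instrum. Meas.*, vol. 45, 1996.

[6] H. Viswanathan and R. Zamir, "On the whiteness of high-resolution quantization errors," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[7] M. S. Derpich, J. Østergaard, and G. C. Goodwin, "The quadratic Gaussian rate-distortion function for source uncorrelated distortions," arXiv:0801.1703, 2008.

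[8] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[9] R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher, and S. Vargaftik, "Entropy-constrained adaptive stochastic quantization," arXiv:2608.18147, 2026.

[10] T. Jiang, M. Gao, and S. Cai, "Exact minimax one-bit unbiased compression: Heavy-tail necessity and finite-randomness approximation," arXiv:2609.27860, 2026.

[11] Y. Feng, P. Indyk, M. Kapralov, D. Krachun, and B. Prokhorov, "DASHQuant: Provable quantization with a single randomized Hadamard transform," arXiv:2605.13810, 2026.

[12] H. Gish and J. N. Pierce, "Asymptotically efficient quantizing," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[13] P. F. Panter and W. Dite, "Quantization distortion in pulse-count modulation with nonuniform spacing of levels," *Proc. IRE*, vol. 39, 1951.

[14] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific J. Math.*, vol. 1, 1951.

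[15] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, 1985.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975, ch. III.

[17] E. J. Delp and O. R. Mitchell, "Moment-preserving quantization," *IEEE Trans. Commun.*, vol. 39, 1991.

[18] Y. Kazashi, Y. Suzuki, and T. Goda, "Suboptimality of Gauss–Hermite quadrature and optimality of the trapezoidal rule for functions with finite smoothness," *SIAM J. Numer. Anal.*, vol. 61, 2023.

[19] G. Freud, "On Markov–Bernstein-type inequalities and their applications," *J. Approx. Theory*, vol. 19, 1977. The Gaussian form is restated in A. Eskenazis and P. Ivanisvili, "Dimension independent Bernstein–Markov inequalities in Gauss space," *J. Approx. Theory*, vol. 253, 2020.
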